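# The limits of acceleration via memory of local averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the memory of local averages (MLA) model, each agent updates its state with an affine combination of its last two local averages. We determine how fast this model can be made on undirected networks when agents store $m\ge2$ averages and follow a common, arbitrary schedule of weights. If the non-dominant eigenvalues are only known to lie in $[-1+\delta,1-\delta]$, the optimal worst-case rate is an explicit number $R=1-\sqrt{2(1-m^{-2})\delta}+O(\delta)$. We then prove two obstructions to attaining it. The best schedule that repeats every $T$ steps has rate $R+\Theta(1/T)$. For $m=2$, the error can be made $O(R^k)$ at a prescribed time $k$, yet every schedule exceeds $R^k$ by a power of $k$ infinitely often. A polynomial loss is also achievable. Finally, for $m=2$, three is the shortest cycle that improves on the worst-case DeGroot rate, and it already gives a square-root speed-up, including on periodic networks.

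## I. Introduction

Distributed averaging lets a network compute a global mean through local exchanges. In the DeGroot model [1], the error decays at the rate $\rho=1-\delta$, the largest modulus of a non-dominant eigenvalue of the weight matrix. The accelerated averaging model [2] lets each agent reuse its own previous state and has rate $1-\sqrt{2\delta}+O(\delta)$.

Our point of departure is the MLA model of Bhaskar, Rangarajan, Shree, Campbell and Parise [3], in which an agent combines local averages only. With a constant parameter, MLA can converge on periodic networks. It beats the DeGroot model when the extreme non-dominant eigenvalues satisfy $\lambda_2+\lambda_n\ne0$, and it beats accelerated averaging when $\lambda_n<0$ and $\lambda_2\le|\lambda_n|/3$.

We ask how far these results can be improved. We keep the symmetric weight matrix and the form of the update, but allow $m$ stored averages and any time-varying parameters shared by the agents. We obtain four answers.

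1. The optimal worst-case rate for a given $\rho$ is the number $R$ in Eq. (4). Up to any fixed horizon, the lower bound holds on one network, even for parameters chosen with full knowledge of that network and its state (Theorems 3 and 5).
2. No repeating schedule has worst-case rate $R$. A cycle of length $T$ loses $\Theta(1/T)$, and we find the exact constant for $m=2$ and $4\mid T$ (Theorem 6).
3. For $m=2$, a schedule that does not know its stopping time must lose a polynomial factor in the worst-case error (Theorem 8). This is our main technical result. Agents that may reuse their own states suffer no such loss, since the Chebyshev iteration [4] is optimal at every step.
4. For $m=2$, cycles of length one or two cannot beat the DeGroot model when $\lambda_2+\lambda_n=0$, while length three gives a square-root speed-up (Lemma 9). As $\delta\to0$, the worst-case threshold for beating accelerated averaging is $(1-\lambda_2)/(1+\lambda_n)=m^2/(m^2-1)$ (Theorem 10).

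There is a large literature on consensus with memory. For constant parameters and access to past states, one memory slot is optimal in the worst case [5]–[7]. Cyclic step sizes for the heavy-ball method are studied in [8]. The MLA update has the same form as windowed Anderson acceleration, which has been analyzed with constant parameters [9] and least-squares parameters [10]. De Sterck, He and Krzysik [11] observed that its error polynomials acquire a zero of growing order at the origin. To our knowledge, the best earlier lower bound on the rate that covers all schedules is the Chebyshev bound, which Theorem 3 improves strictly for every $m$.

Several of our tools are classical. Polynomials with a high-order zero are Lorentz's incomplete polynomials. Their growth bound (Lemma 2) and its sharpness in the $k$th-root sense are known [12], [13]. The ordering of roots in Theorem 5(ii) comes from Richardson iteration [14]. The closest result to Theorem 8 is Beck's theorem [15] on polynomials with nested zero sets on the unit circle. MLA polynomials need not have nested zeros, so we derive a substitute from their recurrence. The induction over time windows in that proof adapts an idea from Schmidt's work on irregularities of distribution [16].

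## II. The Scheduled MLA Model

### A. Model formulation

**Assumption 1.** The weight matrix $A\in\mathbb R^{n\times n}$ is non-negative, row-stochastic, symmetric and irreducible.

This assumption holds throughout. The eigenvalues of $A$ are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge-1$. Fix $m\ge2$ and $\rho=1-\delta\in(0,1)$, and put $\theta=1/m$. Let $\mathcal N_\rho$ be the class of networks with $|\lambda_i|\le\rho$ for $i\ge2$. The letters $c,C$ denote positive constants that depend only on $m$ and $\rho$. Constants in $O(\delta)$ depend only on $m$.

A *schedule* is a family of real numbers $\gamma_{k,j}$ with $\sum_{j=0}^{m-1}\gamma_{k,j}=1$. It defines the update

$$\mathbf x(k+1)=\sum_{j=0}^{m-1}\gamma_{k,j}\,A\mathbf x(k-j),\qquad \mathbf x(k)=\mathbf x(0)\ \text{ for }k<0. \tag{1}$$

For $m=2$ we write $\gamma_k=\gamma_{k,0}$. The model of [3] is the case $m=2$ with $\gamma_k$ constant.

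Eq. (1) gives $\mathbf x(k)=p_k(A)\mathbf x(0)$ for real polynomials $p_k$, and it preserves the mean. The deviation from the mean is $\mathbf e(k)=p_k(A)\mathbf e(0)$. Every $\lambda\in[-\rho,\rho]$ is an eigenvalue of a two-agent network. Hence the worst value of $\|\mathbf e(k)\|_2/\|\mathbf e(0)\|_2$ over $\mathcal N_\rho$ is

$$E_k=\max_{-\rho\le\lambda\le\rho}|p_k(\lambda)|.$$

**Lemma 1.** *(i) The polynomial $p_k$ has degree at most $k$, satisfies $p_k(1)=1$, and is divisible by $\lambda^{\lceil k/m\rceil}$.*

*(ii) Let $q$ be a real polynomial with $q(1)=1$ and degree less than $\ell\le m$. There is a block of $\ell$ steps that maps $\mathbf x(k)$ to $Aq(A)\mathbf x(k)$ without using earlier states.*

*Proof.* Part (i) follows from Eq. (1) by induction, as in [11, Prop. 2.3]. For (ii), take $\ell-1$ DeGroot steps. The available averages then include $A\mathbf x(k),\dots,A^\ell\mathbf x(k)$. Combine them with the coefficients of $q$. ∎

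### B. Augmented system

Along an eigenvector with eigenvalue $\lambda$, the last $m$ states evolve by a companion matrix $M_k(\lambda)$. Its first row is $\lambda(\gamma_{k,0},\dots,\gamma_{k,m-1})$, and it has ones below the diagonal.

A schedule is *$T$-cyclic* if it repeats every $T$ steps. We reserve the word *periodic* for networks. The rate of a $T$-cyclic schedule at $\lambda$ is $\operatorname{spr}(M(\lambda))^{1/T}$, where $M=M_{T-1}\cdots M_0$ and $\operatorname{spr}$ is the spectral radius. Define

$$r_T=\inf_{T\text{-cyclic schedules}}\ \max_{-\rho\le\lambda\le\rho}\operatorname{spr}(M(\lambda))^{1/T}.$$

If a cycle of length $T\ge m$ consists of blocks from Lemma 1(ii), only the first column of $M$ is nonzero. In that case $\operatorname{spr}M(\lambda)=|p_T(\lambda)|$.

## III. Convergence Guarantees and the Optimal Rate

### A. A lower bound for all schedules

We use standard facts about subharmonic functions, for which see [17]. For $0<\vartheta<1$ let $S_\vartheta=\{x\in\mathbb R:\vartheta\rho\le|x|\le\rho\}$. For $z\notin S_\vartheta$ define

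$$g_\vartheta(z)=\frac12\log\left|\frac{1+w}{1-w}\right|-\frac\vartheta2\log\left|\frac{1+\vartheta w}{1-\vartheta w}\right|,\qquad w=\sqrt{\frac{z^2-\rho^2}{z^2-\vartheta^2\rho^2}},\quad \operatorname{Re}w>0. \tag{2}$$

This function is invariant under $z\mapsto-z$ and $z\mapsto\bar z$. It is harmonic off $S_\vartheta\cup\{0\}$ and extends continuously by zero to $S_\vartheta$. It equals $\vartheta\log|z|+O(1)$ near $0$ and $\log|z|+O(1)$ near infinity.

Differentiation shows that $g_\vartheta$ is locally the real part of a primitive of $1/(zw)$. Thus it is negative on $(-\vartheta\rho,\vartheta\rho)$ and increasing on $(\rho,\infty)$. Locally uniformly for $x$ in the interior of $S_\vartheta$,

$$g_\vartheta(x+iy)=\sigma(x)|y|+O(y^2),\qquad \sigma(x)=\frac1{|x|}\sqrt{\frac{x^2-\vartheta^2\rho^2}{\rho^2-x^2}}. \tag{3}$$

So $g_\vartheta$ is subharmonic on $\mathbb C$. Its Riesz measure has mass $\vartheta$ at $0$ and density $\sigma/\pi$ on $S_\vartheta$.

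**Lemma 2** (cf. [12], [13]). *Let $p$ have degree at most $k$ and a zero of order at least $\vartheta k$ at $0$. Then $\log|p|-kg_\vartheta$ is subharmonic on $\hat{\mathbb C}\setminus S_\vartheta$, and*
$$|p(z)|\le e^{kg_\vartheta(z)}\max_{[-\rho,\rho]}|p|\qquad(z\in\mathbb C).$$

*Proof.* The difference is bounded above near $0$ and infinity, so both singularities are removable. Apply the maximum principle. ∎

From now on $g$, $S$ and $\sigma$ refer to $\vartheta=\theta$, and $\omega$ is the harmonic measure of $\hat{\mathbb C}\setminus S$ at the point $1$. Set

$$R=e^{-g(1)}=\left[\frac{1-s}{1+s}\left(\frac{m+s}{m-s}\right)^{1/m}\right]^{1/2},\qquad s=\sqrt{\frac{1-\rho^2}{1-\rho^2/m^2}}. \tag{4}$$

Since $g(1)=(1-\theta^2)s+O(s^3)$, we have $R=1-\sqrt{2(1-m^{-2})\delta}+O(\delta)$.

**Theorem 3.** *For every $N\ge1$ there are a network in $\mathcal N_\rho$ with $2N+2$ agents and an initial state such that every schedule satisfies*
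$$\|\mathbf e(k)\|_2\ge R^k\|\mathbf e(0)\|_2>0\qquad(0\le k\le N).$$
*In particular, $E_k\ge R^k$ for every schedule and every $k$.*

*Proof.* By Lemmas 1 and 2, $|p_k|^2e^{-2kg}$ is subharmonic off $S$. Evaluating at $1$ gives $R^{2k}\le\int p_k^2\,d\omega$.

Gaussian quadrature for $\omega$ provides nodes $\xi_0,\dots,\xi_N\in[-\rho,\rho]$ and positive weights $\alpha_i$ that integrate all polynomials of degree at most $2N$ exactly. With $n=2N+2$, take

$$A=\frac{1-\rho}{n}\mathbf 1\mathbf 1^T+\bigoplus_{i=0}^N\frac12\begin{bmatrix}\rho+\xi_i&\rho-\xi_i\\ \rho-\xi_i&\rho+\xi_i\end{bmatrix}.$$

This matrix is positive, symmetric and stochastic. Its non-dominant eigenvalues are $\rho$ and the $\xi_i$. Let $\mathbf x(0)$ equal $\sqrt{\alpha_i/2}\,(1,-1)$ on the $i$th pair of agents. Then $\|\mathbf e(0)\|_2=1$ and

$$\|\mathbf e(k)\|_2^2=\sum_i\alpha_ip_k(\xi_i)^2=\int p_k^2\,d\omega\ge R^{2k}.\qquad∎$$

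The network and the initial state are chosen before the schedule. The bound therefore also covers common parameters computed adaptively from the states.

### B. Schedules with the optimal rate

Let $\nu$ be the probability measure on $[\theta^2,1]$ with density

$$\frac1{\pi(1-\theta)t}\sqrt{\frac{t-\theta^2}{1-t}},$$

and let $U(t)=\int\log|t-t'|\,d\nu(t')$. The Riesz measure of $g$ gives

$$2g(z)=\theta\log|t|+(1-\theta)U(t)+\text{const},\qquad t=z^2/\rho^2. \tag{5}$$

Define an even, $2\pi$-periodic function $\tau$ by $\nu([\tau(\phi),1])=\phi/\pi$ for $0\le\phi\le\pi$. Put

$$\Delta_{d,\alpha}(t)=\sum_{j=0}^{d-1}\log|t-\tau(\alpha+2\pi j/d)|-d\,U(t).$$

**Lemma 4.** *For all $d\ge1$, $\alpha\in\mathbb R$ and $t\in\mathbb C$:*

*(i) $|\Delta_{d,\alpha}(\rho^{-2})|\le Cd^{-2/3}$;*

*(ii) $\Delta_{d,\pi/d}(t)\le\log4+Cd^{-2/3}$ if $d$ is even;*

*(iii) $\Delta_{d,\alpha}(t)\le C$.*

*Proof.* Divide the circle into $d$ equal cells centered at the nodes $\alpha+2\pi j/d$. The *error* of a function is the sum, over all cells, of its value at the node minus its mean on the cell. Thus $\Delta_{d,\alpha}(t)$ is the error of $\log|t-\tau(\phi)|$.

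Let $v(\phi)=|\cos(\phi/2)|^{2/3}$. Near $t=\theta^2$, the mass $\nu([\theta^2,t])$ is $(t-\theta^2)^{3/2}$ times a positive analytic function. Near $t=1$, the mass $\nu([t,1])$ is $(1-t)^{1/2}$ times such a function. It follows that $\tau=H(v)$, with $H$ analytic and $H'>0$ on the closed interval $[0,1]$.

If $f$ is smooth on $[0,1]$, then $f\circ v$ is Hölder continuous of order $2/3$, and its second derivative is $O(|\phi-\pi|^{-4/3})$. The $j$th cell from $\pi$ contributes $O(d^{-2/3}j^{-4/3})$ to its error, so the total error is $O(d^{-2/3})$. Taking $f=\log(\rho^{-2}-H)$ proves (i).

The function $\Delta_{d,\alpha}$ is harmonic on $\hat{\mathbb C}\setminus[\theta^2,1]$. So it suffices to prove (ii) and (iii) for $t=\tau(\phi_0)$ with $\phi_0\in[0,\pi]$. Put $a=v(\phi_0)$. Since $2(a^3-v^3)=\cos\phi_0-\cos\phi$,

$$\log|t-\tau(\phi)|=\log|2\cos\phi_0-2\cos\phi|-\log(a^2+av+v^2)+f_a(v), \tag{6}$$

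where $f_a$ is smooth, uniformly in $a$. The last term has error $O(d^{-2/3})$. The first term has mean zero, and its error is exactly $\log|2\cos d\phi_0-2\cos d\alpha|\le\log4$.

Regard $\log(a^2+av+v^2)$ as a function of $v^{3/2}$. Its derivative is a positive multiple of $(a+2v)/(\sqrt v\,(a^2+av+v^2))$. This derivative decreases in $v$, because

$$\frac2{a+2v}\le\frac1{2v}+\frac{a+2v}{a^2+av+v^2}.$$

Also $v^{3/2}=\cos(\phi/2)$ is concave on $(-\pi,\pi)$. Hence the middle term of Eq. (6), including its sign, is convex there. It contributes at most zero on each cell that does not contain $\pi$ in its interior. In case (ii) all cells are of this kind, which proves (ii).

For (iii), let $\phi_*$ be the node of the remaining cell and put $b=\max(a,v(\phi_*))$. We may assume $b>0$, since otherwise the error is $-\infty$. On this cell $v\le Cd^{-2/3}$, so the middle term contributes at most $C+2\log^+(d^{-2/3}/b)$. Both $\phi_0$ and $\phi_*$ lie within $Cb^{3/2}$ of $\pi$, which is a critical point of $\cos d\phi$. As $\cos d\alpha=\cos d\phi_*$, the error of the first term is at most

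$$\log\big(C\min(1,d^2b^3)\big)=\log C-3\log^+(d^{-2/3}/b).$$

The sum of these two contributions is bounded above. ∎

**Theorem 5.** *(i) For each $k$ there is a schedule with $E_k\le CR^k$. If $2m$ divides $k$, it satisfies $E_k\le(2+Ck^{-2/3})R^k$.*

*(ii) There is a single schedule, with bounded parameters, such that $E_k\le Ck^CR^k$ for all $k\ge1$.*

*Proof.* Let $t_1,t_2,\ldots\in[\theta^2,1]$. A *round* takes the next $m-1$ of these numbers and runs two blocks of length $m$, with roots $\rho\sqrt{t_i}$ and $-\rho\sqrt{t_i}$ respectively. After $\ell$ rounds we have used $k=2m\ell$ steps and $d=(m-1)\ell$ numbers, and

$$p_k(\lambda)=\lambda^{2\ell}\prod_{i=1}^d\frac{\lambda^2-\rho^2t_i}{1-\rho^2t_i}.$$

Write $\Delta(t)=\sum_{i\le d}\log|t-t_i|-d\,U(t)$. By Eq. (5),

$$|p_k(\lambda)|=R^k\exp\!\big(kg(\lambda)+\Delta(\lambda^2/\rho^2)-\Delta(\rho^{-2})\big). \tag{7}$$

Recall that $g\le0$ on $[-\rho,\rho]$.

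For (i), take $t_i=\tau((2i-1)\pi/(2d))$. Then $\Delta=\frac12\Delta_{2d,\pi/(2d)}$, and Lemma 4(i) and (ii) give the claim when $2m\mid k$. For other $k$, append fewer than $2m$ DeGroot steps.

For (ii), use the van der Corput order. If $i=\sum_jb_j2^j$ in binary, put $t_{i+1}=\tau(2\pi\sum_jb_j2^{-j-1})$. The first $d$ angles split into at most $1+\log_2d$ equally spaced grids, one for each nonzero binary digit of $d$. By Lemma 4(i) and (iii), the exponent in Eq. (7) is at most $C(1+\log d)$ on $[-\rho,\rho]$. The parameters are bounded, so an unfinished round costs a constant factor. ∎

### C. Special case of periodic networks

A periodic undirected network is bipartite and has a symmetric spectrum. If $\lambda_2\le\rho$, its only non-dominant eigenvalue outside $[-\rho,\rho]$ is $-1$. An initial block with $q=(1+\lambda)/2$ removes that mode, so the bounds $CR^k$ and $Ck^CR^k$ carry over.

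Conversely, replace $A$ in Theorem 3 by $\left[\begin{smallmatrix}0&A\\A&0\end{smallmatrix}\right]$ and duplicate the initial state. This gives a periodic network with $\lambda_2=\rho$ and the same relative errors. Thus $R$ is also the optimal worst-case rate for periodic networks with $\lambda_2\le\rho$.

## IV. Two Obstacles on the Route to Consensus

### A. The cost of a cyclic schedule

Put $\omega_m=\omega(\{x:\theta\rho\le|x|\le2\theta\rho\})$. Then $\omega_m>0$ and $\omega_2=1$.

**Theorem 6.** *For fixed $m$ and $\rho$, we have $r_T>R$ for every $T$, and*
$$\omega_m\log2\le\liminf_{T\to\infty}T\log\frac{r_T}R\le\limsup_{T\to\infty}T\log\frac{r_T}R<\infty.$$
*For $m=2$, $\ T\log(r_T/R)\to\log2$ as $T\to\infty$ through multiples of four.*

*Proof.* The upper bounds follow by repeating the schedule of Theorem 5(i) with $k=T$. For the lower bound, consider any $T$-cyclic schedule, and let $r$ be its largest rate on $[-\rho,\rho]$. Order the eigenvalues of $M(z)$ as $|\zeta_1|\ge|\zeta_2|\ge\cdots$.

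*Part 1: only one eigenvalue matters near the inner edges of $S$.* Each $M_k(0)$ is the same nilpotent shift, so a product of $m$ consecutive factors $M_k(z)$ is divisible by $z$. Let $j$ be a multiple of $m$. Then $\operatorname{tr}M^j$ has degree at most $jT$ and is divisible by $z^{\theta jT}$.

Let $\wedge^2$ denote the matrix of $2\times2$ minors. Only one row of $M_k$ depends on $z$, so $\wedge^2M_k$ has degree at most one. Hence $\operatorname{tr}(\wedge^2M)^j$ also has degree at most $jT$, but it is divisible by $z^{2\theta jT}$.

On $[-\rho,\rho]$ these two traces are bounded by $mr^{jT}$ and $m^2r^{2jT}$. Apply Lemma 2, take $j$th roots, and use $\operatorname{spr}X=\limsup_j|\operatorname{tr}X^j|^{1/j}$, which also holds along multiples of $m$. For any $\vartheta\in(\theta,2\theta)$ we get

$$|\zeta_1(z)|\le r^Te^{Tg(z)},\qquad|\zeta_1(z)\zeta_2(z)|\le r^{2T}e^{Tg_\vartheta(z)}. \tag{8}$$

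Since $M(1)\mathbf 1=\mathbf 1$, this gives $r\ge R$.

Fix a compact interval $J\subset(\theta\rho,2\theta\rho)$, and choose $\vartheta$ with $J\subset(0,\vartheta\rho)$. On a complex neighborhood of $\pm J$ we have $g_\vartheta\le-2\eta$ for some $\eta>0$. There $|\zeta_2|\le r^Te^{-\eta T}$. Hence the real polynomial $f=r^{-T}\operatorname{tr}M$ satisfies

$$\big||f(z)|-r^{-T}|\zeta_1(z)|\big|\le me^{-\eta T}. \tag{9}$$

*Part 2: a real polynomial loses a factor two.* We use the Duffin–Schaeffer inequality [18, §6.2]. It states that an entire function that is real on $\mathbb R$ and bounded by $e^{a|\operatorname{Im}z|}$ is bounded by $\cosh(a\operatorname{Im}z)$.

Fix $h>0$. We claim that as $T\to\infty$,

$$|f(x\pm ih/T)|\le\cosh(h\sigma(x))+o(1), \tag{10}$$

uniformly over $x\in\pm J$ and over schedules. Otherwise, take a violating sequence with $x_T\to x$. By Eqs. (3), (8) and (9), the functions $z\mapsto f(x_T+z/T)$ are bounded by $e^{\sigma(x)|\operatorname{Im}z|}+o(1)$ on compact sets. A subsequential limit then contradicts the Duffin–Schaeffer inequality.

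*Part 3: transferring the loss to $z=1$.* The logarithm of the spectral radius of an analytic matrix function is subharmonic [17, §6.4]. By Eq. (8),

$$u=\log|\zeta_1|-T\log r-Tg$$

is non-positive and subharmonic on $\hat{\mathbb C}\setminus S$. Also $u(1)\ge-T\log(r/R)$.

Let $\Gamma_T$ be the union of the four segments $\pm J\pm ih/T$, and let $\sigma_0=\min_J\sigma>0$. Eqs. (3), (9) and (10) give

$$u\le\log\frac{1+e^{-2h\sigma_0}}2+o(1)\quad\text{on }\Gamma_T.$$

Consider a Brownian path from $1$ that first meets $S$ in the interior of $\pm J$. By continuity, it has already crossed $\Gamma_T$ for all large $T$. By Fatou's lemma, the harmonic measure of $\Gamma_T$ at $1$ in $\hat{\mathbb C}\setminus(S\cup\Gamma_T)$ has lower limit at least $\omega(\pm J)$. The two-constants theorem now gives

$$\liminf_{T\to\infty}T\log\frac{r_T}R\ge\omega(\pm J)\log\frac2{1+e^{-2h\sigma_0}}.$$

Let $h\to\infty$, and then let $J$ exhaust $(\theta\rho,2\theta\rho)$. Finally, for any fixed $T$ and large $j$, we have $r_T\ge r_{jT}>R$. ∎

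### B. The cost of an unknown stopping time

We next show that for $m=2$ the polynomial factor in Theorem 5(ii) cannot be removed. For $0<y<1$ write

$$\langle f\rangle_y=\int_{\mathbb R}f(x+iy)\frac{(1-y)\,dx}{\pi(x^2+(1-y)^2)},\qquad \nabla_yf(x)=f(x+2iy)-f(x+iy).$$

If $f$ is subharmonic and bounded above in the upper half-plane, then $\langle f\rangle_y$ is non-increasing in $y$, by the semigroup property of the Poisson kernel. Call $f$ *symmetric* if $f(\bar z)=f(z)$.

**Lemma 7.** *(i) Let $v\ge0$ be symmetric and superharmonic on $\mathbb C\setminus S$. Then $\langle v\rangle_y\le Cv(1)$ for $0<y\le\delta/8$, and $\|v\|_{L^{3/2}(|z|<2)}\le Cv(1)$.*

*(ii) Let $f\not\equiv-\infty$ be symmetric and subharmonic on $\mathbb C$, with $f(z)\le T\log|z|+O(1)$ at infinity. Then $\int_{\mathbb R}|\nabla_yf|\le CTy$.*

*(iii) Let $p\ne0$ be a real polynomial of degree at most $T$. If $X\subset\mathbb R$ is at distance at least $b\ge3y$ from the real parts of its zeros, then $\int_X|\nabla_y\log|p||\le CTy^2/b$.*

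*Proof.* (i) The mean of $v$ on the circle $|z-1|=\delta/2$ is at most $v(1)$. So some point $z_*$ of this circle has $\operatorname{Im}z_*\ge\delta/4$ and $v(z_*)\le3v(1)$. The value $v(z_*)$ dominates the Poisson integral of $v$ over the line $\operatorname{Im}z=y$. Its kernel is comparable to the kernel of $\langle\cdot\rangle_y$, which proves the first bound.

In the upper half-plane, the Riesz–Herglotz representation writes $v$ as a positive superposition of Green kernels, Poisson kernels and $\operatorname{Im}z$. For $|z|<2$, a kernel with pole $\zeta$ is at most $C(1+|z-\zeta|^{-1})$ times its value at $z_*$. Indeed, for $|\zeta|\le4$ the Green kernel is at most $2\operatorname{Im}\zeta/|z-\zeta|$, and its value at $z_*$ is at least $c\operatorname{Im}\zeta$. The remaining cases are immediate from the formulas for the kernels. The functions $|z-\zeta|^{-1}$ are uniformly bounded in $L^{3/2}(|z|<2)$, so Minkowski's inequality gives the second bound.

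(ii), (iii) The Riesz measure $\mu$ of $f$, or of $f=\log|p|$, has mass at most $T$. By symmetry,

$$\nabla_yf(x)=\int\frac12\log\left|\frac{(x-\zeta)^2+4y^2}{(x-\zeta)^2+y^2}\right|d\mu(\zeta).$$

The integrand has only logarithmic singularities, and it is $O(y^2/|x-\zeta|^2)$ for $|x-\zeta|\ge3y$. By scaling, its absolute value has integral $O(y)$ over $x\in\mathbb R$, uniformly in $\zeta$. In case (iii), its integral over $X$ is $O(y^2/b)$. ∎

**Theorem 8.** *Let $m=2$. There is $c=c(\rho)>0$ such that, for all sufficiently large $N$, every schedule satisfies*
$$\max_{k\le N}E_k/R^k\ge N^c.$$
*In particular, every schedule has $E_k\ge k^cR^k$ for infinitely many $k$.*

*Proof.* Let $K=\max_{0\le k\le N}E_k/R^k\ge1$ and $B=1+\log K$. By continuity we may assume $\gamma_k\notin\{0,1\}$ for all $k$. We may also assume $K\le N$. All $o(\cdot)$ terms refer to $N\to\infty$ and are uniform over schedules.

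Put $P_k=p_k/R^k$ and $u_k=\log|P_k|-kg$. By Lemma 2, $u_k\le B$ and $u_k(1)=0$, so Lemma 7(i) applies to $B-u_k$. A *window of length $L$* is an integer interval $I=[j,j+L]\subset[0,N]$. Set

$$V_I=\max_{k\in I}u_k.$$

We show that the mean of $V_I$ increases by a constant whenever the window length is multiplied by a suitable constant. The proof has four parts.

*Part 1: small determinants.* For $k\ge1$,

$$P_{k+1}=z\big(\gamma_kP_k/R+(1-\gamma_k)P_{k-1}/R^2\big).$$

Let $\tilde P_k$ solve the same recurrence with $\tilde P_0=0$ and $\tilde P_1=1$. Define $D_{a,k}=P_a\tilde P_k-P_k\tilde P_a$ and $W_a=D_{a,a+1}$. Then $W_a=(\gamma_a-1)zW_{a-1}/R^2$, so **$W_a$ is a nonzero multiple of $z^a$**. This is where MLA differs from the Chebyshev iteration, whose corresponding determinants do not depend on $z$.

For $k>a$, the recurrence shows that $D_{a,k}/W_a$ is a real polynomial of degree $k-a-1$. Direct expansion gives

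$$D_{a,l}P_k-D_{a,k}P_l=-D_{l,k}P_a,\qquad D_{l,k}=P_lP_k\sum_{a=l}^{k-1}\frac{W_a}{P_aP_{a+1}}, \tag{11}$$

the first for all indices and the second for $l<k$.

Let $J=[5\rho/8,7\rho/8]$ and $\varepsilon=|J|/60$. Take a window $[j,j+3L]$ with $L\ge\sqrt N$. Let $d^-(x)$ be the maximum of $\log|W_a(x)/x^j|$ over those $a$ with $a,a+1$ in the first third of the window. Define $d^+(x)$ likewise for the last third.

On $J$, the difference $d^+-d^-$ increases with slope at least $L$. Hence $|d^+-d^-|\ge3\varepsilon L$ outside an interval of length $|J|/10$. Call a point $x_0\in J$ outside this interval *admissible*. Given such a point, *select* the outer third $I$ with the smaller value, and call that value $d$. Let $a_*$ attain the maximum at $x_0$ in the other outer third.

We claim that for a small constant $r_0\in(0,\rho/32)$ and large $N$,

$$|D_{l,k}(z)|\le e^{-2\varepsilon L}|W_{a_*}(z)|\qquad(l,k\in I,\ |z-x_0|\le r_0). \tag{12}$$

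On the disc $|z'-x_0|\le2r_0$, both $|g(z')|$ and $|\log|z'/x_0||$ are at most $Cr_0$. The second identity in Eq. (11) therefore gives

$$\log|D_{l,k}(z')/z'^j|\le d+CLr_0+\log L+2\max_{a\in I}(B-u_a(z')).$$

The left side is subharmonic, so its value at $z$ is at most its mean over $|z'-z|\le r_0$. By Lemma 7(i), the maximum on the right has $L^{3/2}$ norm at most $CB(L+1)^{2/3}=o(L)$. Thus

$$\log|D_{l,k}(z)/z^j|\le d+CLr_0+o(L).$$

On the other hand, $\log|W_{a_*}(z)/z^j|\ge d+3\varepsilon L-CLr_0$. Choosing $r_0$ small proves Eq. (12).

*Part 2: ratios within $I$ have low degree.* For $k\in I$ define

$$q_k(z)=|z|^{-j}\max\big(|D_{a_*,k}(z)|,|D_{a_*+1,k}(z)|\big).$$

This is the larger modulus of two nonzero real polynomials of degree at most $3L$. Let $Z=\max(|P_{a_*}|,|P_{a_*+1}|)$. The first identity in Eq. (11), used also with permuted indices, gives

$$|z|^j\,\big|q_l|P_k|-q_k|P_l|\big|\le|D_{l,k}|Z,\qquad|W_{a_*}P_l|\le2|z|^jq_lZ.$$

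By Eq. (12), $\big||P_k/P_l|-q_k/q_l\big|\le2e^{-2\varepsilon L}Z^2/|P_l|^2$. Suppose that

$$|z-x_0|\le r_0,\qquad0<\operatorname{Im}z\le1/L,\qquad B-u_l(z)\le N^{1/4}.$$

Then $L|g(z)|\le C$, so $Z/|P_l|\le Ce^{N^{1/4}}$. For large $N$ we conclude that

$$\left|\frac{|P_k(z)|}{|P_l(z)|}-\frac{q_k(z)}{q_l(z)}\right|\le e^{-\varepsilon L}\qquad(k\in I). \tag{13}$$

*Part 3: two subwindows have different maxima.* Let $h\in(0,r_0/96]$ and an integer $Q\ge10$ be constants, to be fixed below. Take a window $I_0$ of length $T=3QL$, with $L\ge\sqrt N$.

At both ends of each outer third of $I_0$, place a window of length $3L$ inside that third. Together with $I_0$, these are five windows. Their exceptional intervals cover at most half of $J$, so some $x_0$ is admissible for all five.

Part 1 selects a third $I$ of $I_0$. It also selects windows $I_1,I_2$ of length $L$ from the two windows at the ends of $I$. Their left endpoints $l_1,l_2$ satisfy $l_2-l_1\ge(Q-5)L\ge T/6$. Write $q_k$ for the functions of Part 2 attached to $I$, and $q_k^{(1)},q_k^{(2)}$ for those attached to $I_1,I_2$.

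Put $y=h/T$. Let $X$ consist of the points $x\in[x_0-r_0/2,x_0+r_0/2]$ with the following two properties.

- Both $B-u_{l_1}$ and $B-u_{l_2}$ are at most $N^{1/4}$ at $x+iy$ and at $x+2iy$.
- The point $x$ is at least $r_0/(32T)$ away from the real part of every zero of the four polynomials defining $q_{l_1}$ and $q_{l_2}$.

The first requirement excludes measure $O(BN^{-1/4})=o(1)$, by Lemma 7(i) and Markov's inequality. The second excludes measure at most $r_0/4$. So $|X|\ge r_0/2$.

For $x\in X$, Eq. (13) applies to $I$, $I_1$ and $I_2$ at both $x+iy$ and $x+2iy$. At these points $|P_{l_2}/P_{l_1}|\ge ce^{-N^{1/4}}$, so we may take logarithms:

$$u_{l_2}-u_{l_1}=\log q_{l_2}-\log q_{l_1}-(l_2-l_1)g+o(1).$$

For $b=1,2$, the quantity $\exp(V_{I_b}-u_{l_b})$ is at least one. Hence Eq. (13) also gives

$$V_{I_b}-u_{l_b}=s_b+o(1),\qquad s_b=\max_{k\in I_b}\big[\log q_k^{(b)}+(l_b+L-k)g\big]-\big[\log q_{l_b}^{(b)}+Lg\big].$$

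Therefore $F=V_{I_2}-V_{I_1}$ satisfies, at these points,

$$F=-(l_2-l_1)g+\log q_{l_2}-\log q_{l_1}+s_2-s_1+o(1).$$

Apply $\nabla_y$ to each term and integrate its absolute value over $X$.

- By Eq. (3), the first term contributes at least $cTy=ch$.
- An increment of a maximum is at most the larger of the two increments in absolute value. So Lemma 7(iii) bounds the contribution of each $\log q_{l_b}$ by $CT^2y^2=Ch^2$.
- Each $s_b$ is a difference of two symmetric subharmonic functions on $\mathbb C$, both bounded by $4L\log|z|+O(1)$ at infinity. By Lemma 7(ii), it contributes at most $CLy\le Ch/Q$.

Thus $\int_X|\nabla_yF|\ge ch-Ch^2-Ch/Q-o(1)$. Fix $h$ small and $Q$ large, depending only on $\rho$. For large $N$, at least one $y'\in\{y,2y\}$ then satisfies

$$\langle|V_{I_2}-V_{I_1}|\rangle_{y'}\ge2c_0, \tag{14}$$

where $c_0=c_0(\rho)>0$.

*Part 4: induction over scales.* Let $\mu(L)$ be the minimum of $\langle V_I\rangle_{h/L}$ over windows $I$ of length $L$. In Part 3 we have $h/T\le y'\le h/L$. The monotonicity of the means and Eq. (14) give

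$$\begin{aligned}\langle V_{I_0}\rangle_{h/T}&\ge\langle\max(V_{I_1},V_{I_2})\rangle_{y'}\\&=\tfrac12\langle V_{I_1}+V_{I_2}\rangle_{y'}+\tfrac12\langle|V_{I_2}-V_{I_1}|\rangle_{y'}\ \ge\ \mu(L)+c_0.\end{aligned}$$

So $\mu(3QL)\ge\mu(L)+c_0$ whenever $L\ge\sqrt N$ and $3QL\le N$. Starting from $L=\lceil\sqrt N\rceil$, this step can be repeated at least $c\log N$ times. But $u_k\le B$ and Lemma 7(i) give $-CB\le\mu(L)\le B$ throughout. Hence $1+\log K=B\ge c\log N$, which proves the first statement.

The maximizing index $k\le N$ must tend to infinity with $N$. This gives the second statement. ∎

## V. Comparison with Earlier Models

### A. Comparison with the DeGroot model

The case $\lambda_2+\lambda_n=0$ is excluded from the comparison in [3]. The next lemma shows that this exclusion is necessary, and that three parameters overcome it.

**Lemma 9.** *Let $m=2$.*

*(i) No $1$-cyclic or $2$-cyclic schedule has rate below $\rho$ at both $\lambda=\rho$ and $\lambda=-\rho$.*

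*(ii) Let $a=1+\delta-\sqrt{2\delta+\delta^2}$. Some $3$-cyclic schedule has rate at most $a^{1/3}=1-\frac13\sqrt{2\delta}+O(\delta)$ at every $\lambda\in[-1,\rho]$.*

*Proof.* (i) It suffices to treat cycles of length two. Let $b$ and $d$ be the sum and product of $\gamma_0-1$ and $\gamma_1-1$. The eigenvalues of $M_1M_0$ are $\lambda\xi$, where

$$\xi^2-\big((1+b+d)\lambda-b\big)\xi+d=0.$$

Suppose that $|\xi|<\rho$ for all roots at $\lambda=\pm\rho$. The Schur–Cohn test gives $|d|<\rho^2$ and $(1+b+d)\rho^2+|b|\rho<\rho^2+d$. The latter implies $d(1+\rho)>|b|\rho$, so $d>0$. Since the parameters are real, $|b|\ge2\sqrt d$. Then $\sqrt d>2\rho/(1+\rho)>\rho$, a contradiction.

(ii) By continuity, some $u\in(0,1)$ solves $(1-u)^2(1+a^2/u^2)=(1+a^2)/2$. Take

$$\gamma_0=\gamma_1=1-u,\qquad\gamma_2=1+a^2/u^2.$$

Then $\det M=a^2\lambda^3$. The trace of $M$ is $\gamma_0\gamma_1\gamma_2\lambda^3$ plus a multiple of $\lambda^2$. It equals $1+a^2$ at $\lambda=1$, because $M(1)$ has the eigenvalue $1$. Hence $\operatorname{tr}M=\frac12(1+a^2)\lambda^2(1+\lambda)$. Since $(1+a^2)/(2a)=1+\delta$, the eigenvalues are $a\xi$, where

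$$\xi^2-(1+\delta)\lambda^2(1+\lambda)\xi+\lambda^3=0.$$

For $|\lambda|\le1$, both roots lie in the closed unit disc if $(1+\delta)\lambda^2(1+\lambda)\le1+\lambda^3$. This holds at $\lambda=-1$. For $\lambda>-1$ it reduces to $\delta\lambda^2\le1-\lambda$, which holds when $\lambda\le\rho$. ∎

For example, take $m=2$ and $\rho=0.99$. On $\mathcal N_\rho$, the best constant parameter has rate $0.99$, the cycle above has rate at most $0.955$, and the limit of all schedules is $R\approx0.884$.

### B. Comparison with the accelerated averaging model

**Theorem 10.** *(i) Some cyclic schedule has rate at most $1-\sqrt{2(1-m^{-2})\delta}+O(\delta)$ at every $\lambda\in[-1,1-\delta]$.*

*(ii) Fix $\kappa\ge1$ and let $\delta$ be sufficiently small. Compare worst-case rates over the networks with $\lambda_2\le1-\delta$ and $\lambda_n\ge-1+\delta/\kappa$. If $\kappa>m^2/(m^2-1)$, some schedule is faster than optimally tuned accelerated averaging. If $\kappa<m^2/(m^2-1)$, every schedule is slower.*

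*Proof.* (i) Run the schedule of Theorem 5(i) for $k$ steps, with $2m\mid k$. By Eq. (7) and Lemma 4, $|p_k|\le CR^k$ on $[-\rho,\rho]$. On $[-1,-\rho]$ we have $g\le g(1)$, so $|p_k|\le C$ there.

Append $j=\lceil kg(1)\rceil$ two-step blocks with polynomial $\lambda(1+\lambda)/2$. This factor has modulus at most $1$ on $[-1,1]$ and at most $1/8$ on $[-1,0]$. The product is therefore at most $CR^k$ on all of $[-1,\rho]$.

Repeat these $k+2j$ steps. As $k\to\infty$, the resulting bound on the rate tends to $R^{1/(1+2g(1))}=R+O(\delta)$.

(ii) With $\rho'=1-\delta/\kappa$, the optimal worst-case rate of accelerated averaging on this class is [2], [3]

$$\frac{\rho'}{1+\sqrt{1-\rho'^2}}=1-\sqrt{2\delta/\kappa}+O(\delta).$$

The first claim follows from (i). The second follows from Theorem 3, since the class contains $\mathcal N_{1-\delta}$. ∎

## VI. Conclusion

We have determined how far scheduling and deeper memory can improve the MLA model on undirected networks, when the agents share their parameters. For small $\delta$, using only $m$ local averages multiplies the best speed of the Chebyshev iteration by $\sqrt{1-m^{-2}}$. The table summarizes the worst case over $\mathcal N_\rho$, for fixed $m$ and $\rho$.

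| Schedule | Memory | Best possible performance |
|---|---|---|
| Cycle of length 1 or 2 | $m=2$ | rate $\rho$ |
| Cycle of length $T\to\infty$ | $m\ge2$ | rate $R+\Theta(1/T)$ |
| Stopping time $k$ known | $m\ge2$ | error $\Theta(R^k)$ |
| Stopping time unknown | $m=2$ | $\max_{k\le N}E_k/R^k=N^{\Theta(1)}$ |

We have not determined the exponent in the last row, or the constant in Theorem 6 for $m\ge3$. Whether Theorem 8 extends to $m\ge3$ also remains open.
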